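# Score-based generative models suffer from the curse of dimensionality in learning a family of well-conditioned probability distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based generative models (SGMs) are expected to succeed when the log-density of the target is simple, and especially when Langevin dynamics already succeeds. We show that they can fail in this setting. We construct distributions on $\mathbb R^d$ whose log-density relative to the standard Gaussian is a Barron function of norm $O(d)$, whose smoothness and log-Sobolev constants do not depend on $d$, and which can be identified from $O(\log d)$ samples in polynomial time. If exponentially hard local one-way functions exist, then approximating their diffusion scores requires ReLU networks of size $e^{\Omega(d)}$ at any depth, and empirical score matching over networks of any prescribed size requires $e^{\Omega(d)}$ samples. With no assumption at all, the family contains a target whose scores cannot be approximated with a dimension-free Lipschitz constant. In both cases the sampler fails too: started from the exact noised law and run with a drift of natural magnitude, it ends at total variation distance $1-e^{-\Omega(d)}$ from the target.

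## 1 Introduction

Score-based generative models (Ho et al., 2020; Song et al., 2021) add Gaussian noise to data and learn to reverse the process. The reversal is driven by the score function, the gradient of the log-density of the noised data, which is fitted by a neural network. An accurate score yields accurate samples for essentially any target (Chen et al., 2023; Benton et al., 2024). The main remaining question is which targets have scores that networks of moderate size can express.

Cole and Lu (2024) proposed an answer for targets of the form
$$p_0(dz)=e^{f(z)}\gamma_d(dz),\tag{1}$$
where $\gamma_d$ is the standard Gaussian measure. Their principle is that the score inherits low complexity from $f$. When $f$ is a Barron function, that is, a two-layer network of possibly infinite width, they obtain rates whose exponents do not depend on $d$. Their prefactors can be exponential in $d$, and they ask whether these can be made polynomial.

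They also note that targets with a log-Sobolev inequality (LSI) can already be sampled by Langevin dynamics, which needs only the noiseless score. The LSI case is therefore usually regarded as the easy one, and the purpose of adding noise is to go beyond it.

We show that the principle fails inside this easy case. A small constant amount of noise can turn a Lipschitz score that costs $O(d)$ operations into one that needs exponentially large networks. This happens for targets that Langevin dynamics samples rapidly and that one coupling layer of a normalizing flow represents exactly.

### 1.1 Our contributions

We construct a family of targets of the form (1), with Barron norm $O(d)$ and dimension-free smoothness and LSI constants, and prove the following.

1. Under a cryptographic assumption, score networks of size $e^{cd}$ have integrated squared error at least $cd$. This is within a constant factor of the error made by ignoring the data. Unconditionally, an error of order $d$ is incurred by all estimators with a dimension-free Lipschitz constant, whatever their size.
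2. Under the same assumption, empirical score matching needs exponentially many samples to estimate the score, however the network size is chosen.
3. The failure extends to the generated distribution, with no hypothesis on how the score was trained. We only limit the magnitude of the drift, and some such limit is necessary.

Thus, under the assumption, the approximation and estimation bounds for generic score networks cannot be polynomial in both $d$ and the Barron norm. Our results say nothing against targets whose Barron norm stays bounded as $d$ grows.

### 1.2 Related work

Positive results on score approximation use smoothness or low dimensionality (Oko et al., 2023), graphical models with tractable inference (Mei and Wu, 2023), or the Barron structure above. Convergence analyses often assume a Lipschitz score or score estimate (Lee et al., 2022; Chen et al., 2023). Rigorous comparisons with Langevin dynamics and noiseless score matching have mostly exposed weaknesses of those methods (Koehler et al., 2023; Cao et al., 2026; Perbost et al., 2026).

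In the other direction, Ghio et al. (2024) predicted by methods of statistical physics that diffusion samplers can fail where Langevin dynamics works. The closest rigorous work is Montanari and Vu (2025). Under a conjectured information–computation gap, they show that sparse rank-one matrices are easy to sample but hard to denoise. They also prove that near-optimal drifts satisfying a Lipschitz condition and a condition on pure noise sample incorrectly. Their target is discrete. Our targets have an explicit two-layer log-density and constant condition number, and our bounds are exponential. Our sampling bounds need no near-optimality, and our bounds for Lipschitz estimators need no conjecture.

Gupta et al. (2024) planted a one-way function in a distribution to show that posterior sampling is hard even when the scores are easy. We borrow the idea of planting. Song (2024) shows that scores can be hard to *find* from data, whereas we show that small score networks do not *exist*. Dogariu and Bruna (2026) prove width lower bounds for two-layer score networks. The preprint arXiv:2612.27425 gives a sample complexity gap between learning a distribution and learning its score. In our family, $O(\log d)$ samples determine the score, and the obstacle lies in the hypothesis class.

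Three techniques are adapted from earlier work. The use of sparse hashing together with exponential hardness follows Applebaum (2017). The argument against Lipschitz maps is of overlap-gap type (Gamarnik, 2021); see El Alaoui et al. (2022) for stability obstructions to sampling spin glasses. The treatment of very large networks is related to the observation of Farghly et al. (2026) that overfitting in diffusion models is not benign.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms. We identify $\{\pm1\}$ with $\mathbb F_2$, write its group operation on strings as $+$, and write $|w|$ for Hamming weight. Shannon entropy in nats is $H(\cdot)$, and $H_2$ is the binary entropy function in bits. For $\beta\le 1/2$, at most $2^{H_2(\beta)n}$ strings in $\mathbb F_2^n$ have weight at most $\beta n$. Constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, never depend on $d$. All statements concern sufficiently large $d$.

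## 2 Background

### 2.1 A primer on SGMs

The forward process is $dZ_t=-Z_t\,dt+\sqrt2\,dB_t$ with $Z_0\sim p_0$. Its law $p_t$ is that of $e^{-t}Z_0+\sigma_t\xi$, where $\sigma_t^2=1-e^{-2t}$ and $\xi\sim\gamma_d$. We set $p_\infty=\gamma_d$ and
$$v_t(z)=\nabla\log p_t(z)+z,\qquad I(t)=\mathbb E\|v_t(Z_t)\|^2,\qquad K(t)=\mathrm{KL}(p_t\|\gamma_d).$$

Fix times $t_k=kh$ for $0\le k\le J$, and let $T=Jh$. A *score estimator* $\mathbf s=(s_k)_{k=1}^J$ is a list of vector fields, and we put $u_k(z)=s_k(z)+z$. The sampler of Ho et al. (2020) draws $\widehat Z_J\sim\gamma_d$ and iterates
$$\widehat Z_{k-1}=e^{-h}\widehat Z_k+2\sinh(h)\,u_k(\widehat Z_k)+\sigma_h\xi_k\tag{2}$$
with independent $\xi_k\sim\gamma_d$. The law of $\widehat Z_k$ is $\widehat p_k$. We allow any sequence of grids with
$$hd\to0,\qquad de^{-2T}\to0,\qquad J=e^{o(d)}.$$
On such grids the exact score gives $\mathrm{TV}(\widehat p_0,p_0)\to0$ for all our targets, by Lemma 1.

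**Loss function.** The error of an estimator is
$$\mathcal E(\mathbf s)=h\sum_{k=1}^J\mathbb E\|s_k(Z_{t_k})-\nabla\log p_{t_k}(Z_{t_k})\|^2 .$$
Given samples $z_1,\dots,z_N$, the empirical risk at time $t$ is
$$\widehat{\mathcal R}^t(s)=\frac1N\sum_{i=1}^N\mathbb E\big\|s(e^{-t}z_i+\sigma_t\xi)+\xi/\sigma_t\big\|^2 .$$
As in Cole and Lu (2024), it is minimized separately at each time.

### 2.2 Neural networks

A *network of size $S$* is an acyclic computation graph in which each non-input node is an affine function of earlier nodes, optionally followed by a ReLU. It has at most $S$ nodes and at most $S$ nonzero parameters, each of magnitude at most $2^S$. The depth is unrestricted.

On inputs with coordinates bounded by $2^S$, values and rounding errors grow by a factor of at most $2^{O(S^2)}$. A Boolean circuit of size $S^{O(1)}$ therefore evaluates the network to Euclidean accuracy $1$ in fixed-point arithmetic.

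The Barron norm $\|f\|_{\mathcal B}$ is the infimum of $\int|a|(\|w\|_1+|b|)\,d\mu$ over representations $f(z)=\int a(w^\top z+b)^+d\mu(a,w,b)$ valid on all of $\mathbb R^d$.

## 3 Problem and main results

Let $n=2\lfloor d/4\rfloor$, so that $d/3\le n\le d/2$, and write $z=(x,y)\in\mathbb R^n\times\mathbb R^{d-n}$. A map $G:\{\pm1\}^n\to\{\pm1\}^m$ is *$D$-local* if each output depends on at most $D$ inputs and each input influences at most $D$ outputs. Let $\partial j$ be the set of inputs on which $G_j$ depends.

We use three fixed functions of one variable:

- the square wave $\chi(x)=(-1)^{\lfloor\omega x\rfloor}$, with $\omega$ a positive integer, applied coordinatewise to vectors;
- a smooth, compactly supported $\zeta:\mathbb R\to[0,1]$ that vanishes near the jumps of $\chi$;
- a smooth, compactly supported, odd $g$ with $\sup|g|<1$, which approximates the sign function in $L^1(\gamma_1)$.

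The family $\mathcal P_d$ consists of the measures $e^{f}\gamma_d$ with
$$f(x,y)=\sum_{j=1}^m\log\big(1+\widetilde G_j(x)\,g(y_j)\big),\qquad \widetilde G_j(x)=G_j(\chi(x))\prod_{i\in\partial j}\zeta(x_i),\tag{3}$$
where $G$ is $D$-local and $m\le n$. These are probability measures because $g$ is odd. The fine structure of $x$ carries an input to $G$, and the signs of $y$ carry a noisy copy of the output.

Fix any $A\ge1$; it appears only in Proposition 4. The parameters $D,\omega,\zeta,g$ and a noise level $\epsilon\in(0,1/2)$ are chosen in Appendices A and B, independently of $d$.

**Proposition 1** (The family is easy to learn and to sample). *There is a constant $C$ such that every $p_0=e^f\gamma_d\in\mathcal P_d$ has the following properties.*

1. *$\|f\|_{\mathcal B}\le Cd$, and everywhere $|f|\le Cd$, $\|\nabla f\|^2\le Cd$ and $\|\nabla^2f\|\le C$.*
2. *$p_0$ is the image of $\gamma_d$ under a $C$-Lipschitz map. In particular, it satisfies an LSI with constant $C^2$.*
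3. *A polynomial-time algorithm identifies $p_0$ within $\mathcal P_d$ from $C\log d$ samples, with probability at least $1-1/d$.*

Hence these targets satisfy the assumptions of Cole and Lu (2024). The unadjusted Langevin algorithm samples them to any fixed accuracy in $\widetilde O(d)$ steps (Vempala and Wibisono, 2019), each of cost $O(d)$.

Our bounds on network size use the following assumption.

**Assumption 1** (Exponentially hard local one-way functions). *There are constants $D_0\in\mathbb N$ and $c_0>0$ and, for all large $n$, a map $F:\mathbb F_2^n\to\mathbb F_2^{D_0n}$ with two properties. Each output depends on at most $D_0$ inputs. For uniform $W$, no Boolean circuit of size $2^{c_0n}$ finds a preimage of $F(W)$ with probability greater than $2^{-c_0n}$.*

The standard candidate is the function of Goldreich (2000); see Applebaum (2017) for the exponential form of the assumption. Some cryptographic hypothesis is to be expected here. Our targets can be sampled efficiently, and if one-way functions do not exist then so can their posteriors (Impagliazzo and Luby, 1989).

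### 3.1 General results

Our main result is that the scores of these targets do not inherit the simplicity of $f$.

**Proposition 2** (Approximation error for the score function).

*(a) Under Assumption 1, there are $c>0$ and targets $p_0\in\mathcal P_d$ such that $\mathcal E(\mathbf s)\ge cd$ whenever each $s_k$ is a network of size at most $e^{cd}$.*

*(b) Unconditionally, there are targets $p_0\in\mathcal P_d$ with the following property. For every $L$ there is $c_L>0$ such that $\mathcal E(\mathbf s)\ge c_Ld$ whenever each $s_k$ is $L$-Lipschitz.*

The order $d$ is optimal, since the Gaussian score $s_k(z)=-z$ has $\mathcal E\le K(0)\le d$. In part (b) the target does not depend on $L$.

The next result converts the size bound into a sample complexity bound. Small networks underfit, and large ones memorize.

**Proposition 3** (Generalization error for the score function). *Under Assumption 1, there is $c>0$ for which the following holds. Draw $N\le e^{cd}$ samples from the target of Proposition 2(a). With probability at least $1-e^{-d/2}$, simultaneously for all $S$: if each $s_k$ minimizes $\widehat{\mathcal R}^{t_k}$ over networks of size $S$, up to an additive $1/J$, then $\mathcal E(\mathbf s)\ge1$.*

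A large score error does not by itself imply bad samples, as Montanari and Vu (2025) point out. Here a sampler could ignore the diffusion and apply the map of Proposition 1 in its last step, using a drift of order $\sqrt d/h$. We show that samplers without such oversized drifts fail.

There are two natural scales for the drift. The first is $\sqrt{d/t}$, which bounds $\sqrt{I(t)}$ up to a constant for every target with second moment $O(d)$. The second is the total drift of the true process,
$$\Lambda=\int_0^\infty\sqrt{I(t)}\,dt .$$
Let $k_*=\lceil\epsilon/h\rceil$ and $t_*=t_{k_*}$.

**Proposition 4** (Distribution estimation error of SGMs).

*(a) Let $p_0$ and $\mathbf s$ be as in either part of Proposition 2. If $\sup_z\|u_k(z)\|\le A\sqrt{d/t_k}$ for all $k\le k_*$, then*
$$\mathrm{TV}(\widehat p_{k_*},p_{t_*})+\mathrm{TV}(\widehat p_0,p_0)\ge1-e^{-\Omega(d)}.$$

*(b) Let $p_0$ and $\mathbf s$ be as in Proposition 2(a). There is a set $\mathcal S$, independent of $\mathbf s$, with $p_0(\mathcal S)\ge1-e^{-\Omega(d)}$ such that, with probability $1-e^{-\Omega(d)}$,*
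$$\mathrm{dist}(\widehat Z_0,\mathcal S)=\Omega(\sqrt d)\qquad\text{or}\qquad h\sum_k\|u_k(\widehat Z_k)\|>A\Lambda .$$
*In particular, if $\sup_z\|u_k(z)\|\le A\sqrt{I(t_k)}$ for all $k$, then $\mathrm{TV}(\widehat p_0,p_0)\ge1-e^{-\Omega(d)}$ and $W_1(\widehat p_0,p_0)=\Omega(\sqrt d)$.*

With the exact score, Lemma 1 and Markov's inequality show that both alternatives in (b) are avoided with probability at least $1-1/A-o(1)$.

### 3.2 Examples

The hard targets come from two choices of $G$.

**Parity checks.** We use the following known fact. There is $\alpha>0$ such that, for all large even $n$, some $M\in\mathbb F_2^{(n/2)\times n}$ has row and column weights at most $16$, has rank $n/2-o(n)$, and satisfies
$$|Mw|\ge4|w|\qquad\text{whenever }|w|\le\alpha n.\tag{4}$$
The parity-check matrix of a random $(8,16)$-regular code works. Its rank is given by Miller and Cohen (2003). Every set of $j\le\alpha n$ variables has at least $6j$ neighbouring checks (Sipser and Spielman, 1996; Richardson and Urbanke, 2008, Chapter 8), so at least $4j$ checks meet it exactly once. The map $G(w)=Mw$ gives the target of Proposition 2(b).

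**Hashed one-way functions.** For Proposition 2(a), $G$ is the function of Assumption 1, with a few inputs fixed, followed by a sparse linear map. The linear map makes the output nearly uniform in entropy. Lemma 4 shows that even approximate inversion remains hard.

## 4 Conclusion

A two-layer log-density, dimension-free smoothness and a dimension-free LSI do not together make the diffusion score tractable. On some targets with all three properties, SGMs with generic networks are exponentially less efficient than Langevin dynamics, under Assumption 1. Positive results must therefore use further structure, such as control of the posteriors of $Z_0$ given $Z_t$.

Several questions remain. Our constants are large, and we do not know how close to log-concave a hard target can be. We also do not know whether polynomially hard one-way functions suffice at constant condition number. Finally, it would be useful to find a forward process whose scores are simple for every target satisfying the first two parts of Proposition 1.

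## References

- B. Applebaum. Exponentially-hard gap-CSP and local PRG via local hardcore functions. FOCS, 2017.
- D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR, 2024.
- D. Y. Cao, A. Y. Chen, K. Sridharan, Y. Wu. On the robustness of Langevin dynamics to score function error. arXiv:2603.11319, 2026.
- S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. Zhang. Sampling is as easy as learning the score. ICLR, 2023.
- F. Cole, Y. Lu. Score-based generative models break the curse of dimensionality in learning a family of sub-Gaussian probability distributions. ICLR, 2024.
- G. Conforti, A. Durmus, M. Gentiloni Silveri. Score diffusion models without early stopping: finite Fisher information is all you need. Preprint, 2023.
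- E. Dogariu, J. Bruna. Barron optimal transport I: generative modeling. arXiv:2610.10875, 2026.
- A. El Alaoui, A. Montanari, M. Sellke. Sampling from the Sherrington–Kirkpatrick Gibbs measure via algorithmic stochastic localization. FOCS, 2022.
- T. Farghly, B. Dupuis, A. Durmus, U. Simsekli. Benign overfitting does not occur in diffusion models. arXiv:2607.02671, 2026.
- D. Gamarnik. The overlap gap property: a topological barrier to optimizing over random structures. PNAS, 2021.
- D. Ghio, Y. Dandi, F. Krzakala, L. Zdeborová. Sampling with flows, diffusion, and autoregressive neural networks from a spin-glass perspective. PNAS, 2024.
- O. Goldreich. Candidate one-way functions based on expander graphs. ECCC TR00-090, 2000.
- S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. ICML, 2024.
- J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. NeurIPS, 2020.
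- R. Impagliazzo, M. Luby. One-way functions are essential for complexity based cryptography. FOCS, 1989.
- F. Koehler, A. Heckett, A. Risteski. Statistical efficiency of score matching: the view from isoperimetry. ICLR, 2023.
- *Learning a distribution can be exponentially easier than learning its score.* arXiv:2612.27425, 2026.
- H. Lee, J. Lu, Y. Tan. Convergence for score-based generative modeling with polynomial complexity. NeurIPS, 2022.
- S. Mei, Y. Wu. Deep networks as denoising algorithms. arXiv:2309.11420, 2023.
- G. Miller, G. Cohen. The rate of regular LDPC codes. IEEE Trans. Inf. Theory, 2003.
- A. Montanari, V. Vu. Computational bottlenecks for denoising diffusions. arXiv:2503.08028, 2025.
- K. Oko, S. Akiyama, T. Suzuki. Diffusion models are minimax optimal distribution estimators. ICML, 2023.
- A. Perbost, F. Bach, P. Marion. Diffusion removes Langevin's conditioning dependence: a sharp Gaussian analysis. arXiv:2610.12052, 2026.
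- T. Richardson, R. Urbanke. *Modern Coding Theory*. Cambridge University Press, 2008.
- M. Sipser, D. Spielman. Expander codes. IEEE Trans. Inf. Theory, 1996.
- M. J. Song. Cryptographic hardness of score estimation. NeurIPS, 2024.
- Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon, B. Poole. Score-based generative modeling through stochastic differential equations. ICLR, 2021.
- S. Vempala, A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. NeurIPS, 2019.
- P. Vincent. A connection between score matching and denoising autoencoders. Neural Computation, 2011.

# Appendix

## A Properties of the score function and process density

We use the following standard facts about the forward process (Bakry et al., 2014):
$$K'(t)=-I(t),\qquad I(t+s)\le e^{-2s}I(t),\qquad W_2^2(p_t,\gamma_d)\le2K(t)\le I(t).\tag{5}$$
The first lemma is a version of a known bound (Conforti et al., 2023).

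**Lemma 1.** *Let $p_0$ be any law with $I(0)<\infty$, let $h\le1/2$, and let $J$ be arbitrary. The laws $P$ of $(Z_{t_k})_{k\le J}$ and $\widehat P$ of $(\widehat Z_k)_{k\le J}$ satisfy*
$$\mathrm{KL}(P\|\widehat P)\le2\mathcal E(\mathbf s)+hI(0)+K(T).$$
*The last term is absent if the sampler is started from $p_T$.*

*Proof.* Let $Q$ be the law of the stationary forward chain. Then $\mathrm{KL}(P\|Q)=K(0)$. By reversibility, $Q$ is also the law of (2) with all $u_k=0$. With $a=2\sinh h$,
$$\log\frac{d\widehat P}{dQ}=\sum_k\Big[\frac a{\sigma_h^2}\langle u_k(z_k),z_{k-1}-e^{-h}z_k\rangle-\frac{a^2}{2\sigma_h^2}\|u_k(z_k)\|^2\Big].$$
Tweedie's formula gives $\mathbb E[Z_{t_{k-1}}-e^{-h}Z_{t_k}\mid Z_{t_k}]=a\,v_{t_k}(Z_{t_k})$. Since $a^2/\sigma_h^2=e^{2h}-1$,
$$\mathrm{KL}(P\|\widehat P)=K(0)+\frac{e^{2h}-1}2\sum_{k=1}^J\Big(\mathbb E\|(u_k-v_{t_k})(Z_{t_k})\|^2-I(t_k)\Big).$$
The prefactor lies in $[h,2h]$. By (5), $K(0)\le K(T)+hI(0)+h\sum_{k=1}^JI(t_k)$, which proves the bound. By the chain rule, starting from $p_T$ lowers the divergence by exactly $K(T)$. ∎

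**Parameters of the family.** Let $r,\epsilon\in(0,1/2)$ and $D$ be given; Appendix B fixes them. Put
$$\theta=r/20,\qquad \rho=\theta\sqrt r/13 .$$
Choose $0<\eta\le\min(\theta,4^{-D}/8)$ with $H_2(\eta)\le\epsilon^2$. Choose an integer $\omega\ge1/(\epsilon\sigma_{\epsilon/2})$ so large that $\gamma_1\{x:\mathrm{dist}(\omega x,\mathbb Z)\le\theta\}\le3\theta$, and set $b=\rho/\omega$. Finally, choose $g$ and $\zeta$ with
$$\int g\cdot\mathrm{sgn}\,d\gamma_1\ge1-2\eta,\qquad\int\zeta\,d\gamma_1\ge1-\eta/D.$$

A sample $(X,Y)$ from (3) can be drawn as follows.

1. Draw $X\sim\gamma_n$. Then $W=\chi(X)$ is uniform, because $\chi$ is odd almost everywhere.
2. Given $X$, draw independent signs $R_j$ with means $\widetilde G_j(X)$, for $j\le m$.
3. Draw $Y_j\sim(1+R_jg)\gamma_1$ for $j\le m$ and $Y_j\sim\gamma_1$ for $j>m$, independently.

By the choice of $\zeta$ and $g$,
$$\mathbb P(R_j\ne G_j(W))\le\eta,\qquad\mathbb P(\mathrm{sgn}\,Y_j\ne G_j(W))\le2\eta.\tag{6}$$

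*Proof of Proposition 1.* (1) Each term of (3) is a smooth, compactly supported function $\psi$ of $q\le D+1$ variables, taken from a finite list that does not depend on $d$. Each variable occurs in at most $D$ terms. This gives the bounds on $f$, $\nabla f$ and $\nabla^2f$.

For the Barron norm, Fourier inversion in polar coordinates gives $\psi(z)=\int_{\mathbb S^{q-1}}\psi_e(e^\top z)\,de$, where
$$\psi_e(s)=c_q\int_{\mathbb R}\widehat\psi(\lambda e)|\lambda|^{q-1}e^{i\lambda s}\,d\lambda .$$
The function $\lambda\mapsto|\lambda|^{q+1}\widehat\psi(\lambda e)$ has three integrable weak derivatives, uniformly in $e$. Hence $|\psi_e''(s)|=O((1+|s|)^{-3})$. Both $\psi_e$ and $\psi_e'$ vanish at infinity, so $\psi_e(s)=\int(s-s')^+\psi_e''(s')\,ds'$. Thus $\|\psi\|_{\mathcal B}=O(1)$ and $\|f\|_{\mathcal B}=O(d)$.

(2) For $a\in[-1,1]$, let $\varphi(\cdot,a)$ be the increasing map that sends $\gamma_1$ to $(1+ag)\gamma_1$. It is smooth in both arguments by the implicit function theorem. It is the identity outside any symmetric interval containing the support of $g$. Hence its first derivatives are bounded.

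The map that replaces $y_j$ by $\varphi(y_j,\widetilde G_j(x))$ for each $j\le m$ sends $\gamma_d$ to $p_0$. Its Jacobian has bounded entries, with at most $D+1$ nonzero entries in each row and column. It is therefore $O(1)$-Lipschitz.

(3) For each $j$, try every Boolean function of at most $D$ coordinates of $\chi(X)$ as a predictor of $\mathrm{sgn}\,Y_j$. By (6), $G_j$ has error rate at most $4^{-D}/4$. Any other candidate differs from $G_j$ with probability at least $4^{-D}$, so its error rate is at least $3\cdot4^{-D}/4$. For $j>m$, all error rates are $1/2$.

There are $d^{O(1)}$ candidates. By Hoeffding's inequality, $O(\log d)$ samples place all empirical error rates on the correct side of $4^{-D}/2$ with probability at least $1-1/d$. ∎

We record three consequences, valid for all $t\in[0,\infty]$. Since $e^f\le2^m$,
$$p_t\le2^{d/2}\gamma_d,\qquad K(0)\le d,\qquad p_t\{\|z\|>3\sqrt d\}\le e^{-d}.\tag{7}$$
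Since $v_t(z)=e^{-t}\mathbb E[\nabla f(Z_0)\mid Z_t=z]$,
$$\sup_z\|v_t(z)\|\le\sqrt{Cd}.\tag{8}$$
Finally, taking $C\ge1$, each $p_t$ is a $C$-Lipschitz image of $\gamma_{2d}$. It therefore has Gaussian concentration with a dimension-free constant.

The next lemma shows that a little noise makes the target nearly Gaussian, provided that the output of $G$ is nearly uniform.

**Lemma 2.** *Suppose that $H(G(W))\ge m\log2-\epsilon^2n$. Then for all $t\ge\epsilon$ we have $K(t)\le\frac32\epsilon^2d$ and $I(t)\le3\epsilon d$. Moreover, $\Lambda\le3\sqrt{\epsilon d}$.*

*Proof.* Let $X'$ be the $x$-part of $Z_{\epsilon/2}$. Given $X_i'$, the variable $X_i$ is Gaussian with variance $\sigma_{\epsilon/2}^2$. A shift by $1/\omega$ flips the sign of $\chi$, so Pinsker's inequality gives
$$|\mathbb E[W_i\mid X_i']|\le1/(\omega\sigma_{\epsilon/2})\le\epsilon .$$
Bounding KL by the chi-square divergence, the mutual information between $W$ and $X'$ is at most $\epsilon^2n$. With (6),
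$$H(R\mid X')\ge H(G(W))-\epsilon^2n-H(R+G(W))\ge m\log2-3\epsilon^2n .$$

The Markov kernel that generates $Z_{\epsilon/2}$ from $(X',R)$ sends $\gamma_n\otimes\mathrm{Unif}$ to $\gamma_d$. By data processing,
$$K(\epsilon/2)\le m\log2-H(R\mid X')\le\tfrac32\epsilon^2d .$$
By (5), $I(\epsilon)\le2K(\epsilon/2)/\epsilon\le3\epsilon d$, and both $K$ and $I$ are nonincreasing. Using Cauchy–Schwarz on $[0,\epsilon]$ and the decay of $I$ afterwards gives $\Lambda\le\sqrt{\epsilon K(0)}+\sqrt{I(\epsilon)}\le3\sqrt{\epsilon d}$. ∎

The bits carried by a typical sample survive small perturbations. Write $\mathrm{sgn}\,y=(\mathrm{sgn}\,y_j)_{j\le m}$.

**Lemma 3.** *Let $\mathcal T\subset\mathbb F_2^n$ have uniform measure $1-e^{-\Omega(n)}$. There is a set $\mathcal S$ with $p_0(\mathcal S)\ge1-e^{-\Omega(d)}$ such that every $z^\circ=(x^\circ,y^\circ)\in\mathcal S$ has $w=\chi(x^\circ)\in\mathcal T$ and, for every $z=(x,y)$,*
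$$\|z-z^\circ\|\le5b\sqrt d\ \Longrightarrow\ |\chi(x)+w|\le rn,$$
$$\|z-z^\circ\|\le5\rho\sqrt d\ \Longrightarrow\ |\mathrm{sgn}\,y+G(w)|\le rn .$$

*Proof.* Call $i$ bad if $\mathrm{dist}(\omega x_i^\circ,\mathbb Z)\le\theta$, and call $j\le m$ bad if $G_j(w)y_j^\circ\le\theta$. Let $\mathcal S$ consist of the points with $w\in\mathcal T$ and at most $rn/2=10\theta n$ bad indices of each kind.

Under $p_0$, each index is bad with probability at most $3\theta$. For $j$, this uses (6) and the fact that $|Y_j|$ is distributed as the modulus of a standard Gaussian. Through the map of Proposition 1(2), both counts are functions of independent variables with bounded differences. McDiarmid's inequality gives the bound on $p_0(\mathcal S)$.

At a good index, a disagreement requires $|x_i-x_i^\circ|\ge\theta/\omega$ or $|y_j-y_j^\circ|\ge\theta$, respectively. Under the corresponding hypothesis, at most $25\rho^2d/\theta^2\le rn/2$ indices satisfy this. ∎

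## B High-level proof sketch

Say that a map $\Phi$ **repairs** $z$ if
$$\|\Phi(z)-z\|\le\rho\sqrt d\quad\text{and}\quad\Phi(z)\text{ is within }b\sqrt d\text{ of a point of }\mathcal S .$$
Noise of level $\epsilon$ almost erases the input bits $\chi(x)$, but it barely moves the point. The true reverse process therefore repairs a noised sample.

By Lemma 3, repairing $(x,y)$ produces an approximate preimage of $\mathrm{sgn}\,y$ under $G$. We show that small networks (Lemma 5) and Lipschitz maps (Lemma 6) do this only with exponentially small probability. Langevin dynamics faces no such task, because it is free to move $y$ a long way.

**Order of the constants.**

1. Choose $0<\beta\le\min(\alpha,1/4)$ with $H_2(\beta/8)<H_2(\beta)/2$.
2. Choose $r\in(0,1/8)$ so small that
$$\beta/8+3r\le\alpha,\qquad H_2(\beta/8+r)+H_2(2r)<H_2(\beta)/2.\tag{9}$$
Under Assumption 1, also require $r\le r_0$, with $r_0$ from Lemma 4. This fixes $\rho$.
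3. Choose $\epsilon$ with $20A\sqrt\epsilon\le\rho$. Under Assumption 1, also require $\epsilon^2\le\delta/30$, with $\delta$ from Lemma 4.
4. Take $D\ge16$ and, under Assumption 1, large enough for Lemma 4.

The order is not circular, because $\delta$ and $r_0$ do not depend on $\epsilon$.

## C Proofs for approximation

**Lemma 4.** *Under Assumption 1 there are $\delta,r_0\in(0,1/2)$ with the following property. For every $\epsilon>0$ there is $D$ such that, for all large $n$, there exist a $D$-local map $G:\mathbb F_2^n\to\mathbb F_2^m$ with $m\le n$ and a set $\mathcal T$ of measure $1-e^{-\Omega(n)}$ satisfying:*

1. *$H(G(W))\ge m\log2-\epsilon^2n$.*
2. *For every circuit $\mathsf A$ of size $2^{\delta n}$, at most a fraction $2^{-\delta n}$ of the strings $\tau\in\mathbb F_2^m$ admit a $w\in\mathcal T$ with $|\mathsf A(\tau)+w|\le r_0n$ and $|G(w)+\tau|\le r_0n$.*

*Proof.* **Step 1: bounding the influence of inputs.** At most $c_0n/4$ inputs of $F$ influence more than $D_1=4D_0^2/c_0$ outputs. For each assignment to these inputs, consider the map on $\mathbb F_2^n$ that overwrites them with that assignment and then applies $F$.

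Suppose each of these maps had an inverter of size $2^{c_0n/2}$ with success probability above $2^{-c_0n}$. Running all the inverters and checking their answers would then contradict Assumption 1. So, after replacing $F$ by one of these maps and halving $c_0$, we may assume that every input influences at most $D_1$ outputs. We may also assume $c_0\le1$. Set $\delta=c_0/20$, and choose $r_0$ with $H_2(r_0)\le\delta$.

**Step 2: the output law is nearly flat.** Let $\mu$ be the law of $F(W)$. Choose $\Gamma>0$ with $(1+2^{-\Gamma})^{D_0}\le2^\delta$, and define
$$\phi(a)=\min_{a'}\big\{\log_2(1/\mu(a'))+\Gamma|a+a'|\big\},\qquad H_0=\mathbb E\,\phi(F(W)).$$
Then $\mu\le2^{-\phi}$, so $H_0\le n$. Also,
$$\sum_a2^{-\phi(a)}\le\sum_{a,a'}\mu(a')2^{-\Gamma|a+a'|}\le2^{\delta n}.$$
Hence the set where $\mu(a)<2^{-\phi(a)-2\delta n}$ has $\mu$-measure at most $2^{-\delta n}$.

Changing one bit of $W$ changes $\phi(F(W))$ by at most $\Gamma D_1$. By McDiarmid's inequality, $|\phi(F(W))-H_0|\le\delta n$ with probability $1-e^{-\Omega(n)}$. Therefore
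$$\mathcal T=\{w:\ 2^{-H_0-3\delta n}\le\mu(F(w))\le2^{-H_0+\delta n}\}$$
has measure $1-e^{-\Omega(n)}$. A circuit that always outputs a fixed element of $\mathcal T$ inverts $F$ with probability at least $2^{-H_0-3\delta n}$. It follows that $H_0\ge17\delta n$.

**Step 3: sparse hashing.** Choose $\beta_0\in(0,1/2)$ with $D_0H_2(\beta_0)\le\delta$, and an odd integer $\ell$ with $(1-2\beta_0)^\ell\le\epsilon^2/2$. Let $M$ have $m_1=\lfloor H_0-2\delta n\rfloor$ independent rows, each the sum of $\ell$ independent, uniformly chosen coordinate vectors of $\mathbb F_2^{D_0n}$.

Let $a,a'$ be independent copies of $F(W)$ conditioned on $W\in\mathcal T$. Their atoms have mass at most $2^{1-H_0+\delta n}$, so
$$\mathbb P(|a+a'|\le\beta_0D_0n)\le2^{1-m_1}.$$
If $a+a'$ has relative weight $\beta'>\beta_0$, each row annihilates it with probability
$$\tfrac12\big(1+(1-2\beta')^\ell\big)\le\tfrac12(1+\epsilon^2/2).$$
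Thus $\mathbb P(Ma=Ma')\le3\cdot2^{-m_1}e^{\epsilon^2n/2}$. With probability at least $2/3$ over $M$, the collision probability of $Ma$ is at most three times this bound. Shannon entropy dominates collision entropy, so for such $M$,
$$H(MF(W))\ge\mathbb P(W\in\mathcal T)\,H(Ma)\ge m_1\log2-\epsilon^2n .$$

Call a row crowded if one of its $\ell$ choices coincides with more than $3\ell^2/\delta$ other choices. A given choice coincides with at most $\ell$ others in expectation, so a row is crowded with probability at most $\delta/3$. With probability at least $2/3$, at most $\delta n$ rows are crowded.

Fix $M$ with both properties and delete its crowded rows. Deleting a row lowers the entropy by at most $\log 2$. Hence $G=MF$ satisfies (1) and is $D$-local for a constant $D$. Its output length satisfies $H_0-3\delta n-1\le m\le n$.

**Step 4: hardness.** Let $\pi$ be the fraction in (2). For each such $\tau$ there are strings $e,e'$ of weight at most $r_0n$ with
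$$w_\tau=\mathsf A(\tau)+e'\in\mathcal T,\qquad G(w_\tau)=\tau+e.$$
There are at most $2^{2\delta n}$ pairs $(e,e')$, so one pair serves at least $\pi2^{m-2\delta n}$ strings $\tau$. Fix it, and define the circuit $\mathsf B(a)=\mathsf A(Ma+e)+e'$.

For each of these $\tau$, the value $a_\tau=F(w_\tau)$ satisfies $Ma_\tau+e=\tau$. So the $a_\tau$ are distinct, and $\mathsf B(a_\tau)=w_\tau$. Each has $\mu(a_\tau)\ge2^{-H_0-3\delta n}$. Therefore $\mathsf B$ inverts $F$ with probability at least
$$\pi\,2^{m-H_0-5\delta n}\ge\pi\,2^{-8\delta n-1}.$$
This is at most $2^{-20\delta n}$, so $\pi\le2^{-\delta n}$. ∎

**Lemma 5** (Small networks do not repair). *Suppose that Assumption 1 holds, and take $G$ and $\mathcal T$ from Lemma 4. There is $\kappa>0$ with the following property. Let $\Phi(z,\xi)$ be a network of size at most $e^{\kappa d}$, let $t\in[\epsilon,\infty]$, let $Z\sim p_t$, and let $\xi$ be an independent standard Gaussian vector. Then $\Phi(\cdot,\xi)$ repairs $Z$ with probability $e^{-\Omega(d)}$, uniformly in $\Phi$ and $t$.*

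*Proof.* First let $Z=(X,Y)\sim\gamma_d$, and let $\pi$ be the probability of repair. The string $\tau=\mathrm{sgn}\,Y$ is uniform and independent of the remaining randomness, which includes the moduli $|Y_j|$. Except with probability $e^{-d}$, all inputs are bounded by $2^S$, where $S=\lfloor e^{\kappa d}\rfloor$. By averaging, we can fix the remaining randomness within this bound so that repair occurs for at least a fraction $\pi-e^{-d}$ of the strings $\tau$.

Let $\mathsf A(\tau)$ evaluate $\Phi$ to accuracy $1$ and apply $\chi$ to the $x$-part of the result. This circuit has size $S^{O(1)}\le2^{\delta n}$ if $\kappa$ is small.

When repair occurs, some $z^\circ\in\mathcal S$ is within $b\sqrt d+1$ of the computed point and within $2\rho\sqrt d$ of $Z$. By Lemma 3, $\tau$ is then one of the strings counted in Lemma 4(2). Hence
$$\pi\le2^{-\delta n}+e^{-d}\le e^{-\delta d/5}.$$

Now let $t\ge\epsilon$ be finite. By (8), $\log(dp_t/d\gamma_d)$ is $\sqrt{Cd}$-Lipschitz. By Lemma 2, its mean under $p_t$ is $K(t)\le\delta d/20$. By concentration, it exceeds $\delta d/10$ with probability $e^{-\Omega(d)}$. The probability of repair under $p_t$ is therefore at most $e^{-\Omega(d)}+e^{\delta d/10}e^{-\delta d/5}$. ∎

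**Lemma 6** (Lipschitz maps do not repair). *Let $G(w)=Mw$ with $M$ as in (4), and let $\mathcal T=\mathbb F_2^n$. For every $L'$ there is $c>0$ such that, for every $L'$-Lipschitz $\Phi$ and every $t\in[\epsilon,\infty]$, the points repaired by $\Phi$ have $p_t$-measure at most $e^{-cd}$.*

*Proof.* Here $m=n/2$, and Lemma 2 applies because $M$ has rank $m-o(n)$. Let $\mathcal U$ be the set of repaired points. Put $\lambda=b/(1+L')$, and let $\mathcal U'$ be the $\lambda\sqrt d$-neighbourhood of $\mathcal U$. Gaussian concentration gives
$$p_t(\mathcal U)\,\big(1-p_t(\mathcal U')\big)\le e^{-\lambda^2d/(4C^2)}.$$
Suppose that $p_t(\mathcal U)>e^{-\lambda^2d/(8C^2)}$. Then $p_t(\mathcal U')=1-o(1)$. For every $z\in\mathcal U'$ there is $z^\circ\in\mathcal S$ with
$$\|\Phi(z)-z^\circ\|\le2b\sqrt d,\qquad\|z-z^\circ\|\le4\rho\sqrt d.\tag{10}$$

**Step 1: a path through $\mathcal U'$.** Consider the stationary processes
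$$dU_s=(-U_s+v_t(U_s))\,ds+\sqrt2\,dB_s,\qquad dV_s=-V_s\,ds+\sqrt2\,dB_s,$$
with the same Brownian motion, started from a $W_2$-optimal coupling of $p_t$ and $\gamma_d$. By (5),
$$\mathbb E\sup_{s\le1}\|U_s-V_s\|\le\mathbb E\|U_0-V_0\|+\int_0^1\mathbb E\|v_t(U_s)\|\,ds\le2\sqrt{I(t)}\le\tfrac12\rho\sqrt d .$$
So with probability at least $1/2$, the supremum is at most $\rho\sqrt d$.

Define $\bar s\le1$ by $e^{-\bar s}=\cos(\pi\beta)$. Split $[0,\bar s]$ into $Q$ equal steps of length $\Delta$. Let $U^i$ and $V^i$ be the values at the grid points, and let $\tau_i$ be the string of signs of the first $m$ $y$-coordinates of $V^i$. Two standard Gaussians with correlation $\cos(\pi\beta')$ differ in sign with probability $\beta'$. Thus $\tau_i+\tau_0$ has independent Bernoulli coordinates with parameter at most $\beta$, and exactly $\beta$ when $i=Q$.

By (7) and (8), with probability $1-o(1)$ each increment satisfies
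$$\|U^{i+1}-U^i\|\le(3\Delta+\sqrt C\Delta+2\sqrt{2\Delta})\sqrt d .$$
Choose the constant $Q$ so that this is at most $\lambda\sqrt d$. With probability at least $1/2-o(1)$, we then have, for all $i$,
$$U^i\in\mathcal U',\quad\|U^i-V^i\|\le\rho\sqrt d,\quad\|U^{i+1}-U^i\|\le\lambda\sqrt d,\quad|\tau_i+\tau_0|\le\beta m+rn .$$
We work on this event.

**Step 2: the decoded inputs stay close together.** Let $z_i^\circ$ be given by (10) for $z=U^i$, and let $w_i=\chi(x_i^\circ)$. The point $V^i$ is within $5\rho\sqrt d$ of $z_i^\circ$. The point $\Phi(U^{i+1})$ is within $3b\sqrt d$ of both $z_i^\circ$ and $z_{i+1}^\circ$. By Lemma 3,
$$|Mw_i+\tau_i|\le rn,\qquad|w_{i+1}+w_i|\le2rn .$$
In particular, $|M(w_i+w_0)|\le(\beta/2+3r)n$ for all $i$.

We claim that $|w_i+w_0|\le(\beta/8+r)n$ for all $i$. If this holds for $i$, then $|w_{i+1}+w_0|\le(\beta/8+3r)n\le\alpha n$ by (9). Now (4) gives the claim for $i+1$.

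**Step 3: counting.** It follows that $\tau_Q+\tau_0$ belongs to the deterministic set
$$\{Mw+e:\ |w|\le(\beta/8+r)n,\ |e|\le2rn\},$$
which has at most $2^{n(H_2(\beta/8+r)+H_2(2r))}$ elements. But $\tau_Q+\tau_0$ consists of $n/2$ independent Bernoulli($\beta$) bits. By (9) and the asymptotic equipartition property, it lies in this set with probability $o(1)$. This contradicts the lower bound $1/2-o(1)$. ∎

*Proof of Proposition 2.* Take the target of Lemma 5 for part (a) and that of Lemma 6 for part (b). Note that $\epsilon\le t_*\le2\epsilon$. Let $\Phi(z,\xi)$ be the output of the last $k_*$ steps of (2), started at $z$ and driven by the noise $\xi$.

In case (a), $\Phi$ is a network of size $O(J(e^{cd}+d))$, which is at most $e^{\kappa d}$ when $c<\kappa$. In case (b), each step is $(1+3h(L+1))$-Lipschitz, so $\Phi(\cdot,\xi)$ is $e^{3(L+1)}$-Lipschitz for every $\xi$.

Let $\widehat P$ be the law of these steps started from $p_{t_*}$, and let $P$ be the law of $(Z_{t_k})_{k\le k_*}$. Consider the set of trajectories
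$$E=\{z_0\in\mathcal S,\ \|z_0-z_{k_*}\|\le\rho\sqrt d\}.$$
By Lemma 5 or Lemma 6, $\widehat P(E)\le e^{-c'd}$ for some $c'>0$.

On the other hand, by (7) the forward process satisfies
$$\|Z_{t_*}-Z_0\|\le(3t_*+2\sqrt{2t_*})\sqrt d\le\rho\sqrt d$$
with probability $1-o(1)$. So $P(E)\ge1/2$. Lemma 1 and data processing give
$$2\mathcal E(\mathbf s)+hI(0)\ge\mathrm{KL}(P\|\widehat P)\ge P(E)\log\frac1{\widehat P(E)}-\log2\ge\frac{c'd}2-\log2 .$$
Since $hI(0)\le Chd=o(1)$, we conclude that $\mathcal E(\mathbf s)\ge c'd/5$. ∎

## D Generalization error of the score estimate

*Proof of Proposition 3.* Let $c_1$ be the constant of Proposition 2(a). For $S\le e^{c_1d}$, that proposition gives the claim. Assume from now on that $S>e^{c_1d}$.

Take $c\le1/2$. By (7), all samples satisfy $\|z_i\|\le3\sqrt d$ with probability at least $1-e^{-d/2}$. We work on this event.

Let $q_t$ be the law at time $t$ of the forward process started from the empirical measure. Up to an additive constant, $\widehat{\mathcal R}^t(s)$ equals $\mathbb E_{q_t}\|s-\nabla\log q_t\|^2$ (Vincent, 2011). Put $k_0=\lceil10^{-4}/h\rceil$ and $t'=t_{k_0}$.

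**Step 1: the class contains the empirical score.** We have
$$\nabla\log q_t(z)=\sigma_t^{-2}\Big(-z+e^{-t}\sum_i\pi_i(z)z_i\Big),$$
where $(\pi_i)$ is the softmax of $N$ affine functions of $z$. A ReLU network subtracts the maximum of these functions exactly. Piecewise linear interpolation approximates the exponential on $(-\infty,0]$ and the quotient on $[0,1]\times[1,N]$, at a cost polynomial in $N$ and the inverse accuracy.

So for $t\ge t'$, a network of size $(NdJ)^{O(1)}$ approximates $\nabla\log q_t$ uniformly within $J^{-1/2}$. For small $c$, this size is below $e^{c_1d}$. Consequently,
$$\mathbb E_{q_{t_k}}\|s_k-\nabla\log q_{t_k}\|^2\le2/J\qquad(k>k_0).$$

**Step 2: the sampler memorizes.** By convexity, the Fisher information of $q_t$ relative to $\gamma_d$ is at most the largest among its Gaussian components. It is therefore at most
$$9de^{-2t}+de^{-4t}/\sigma_t^2\le e^{-2t}\big(9+\tfrac1{2t}\big)d .$$
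Apply Lemma 1 to the initial law $q_{t'}$ and the estimators $s_{k_0+1},\dots,s_J$. With (5) and the conditions on the grid, it gives
$$\mathrm{KL}(q_{t'}\|\widehat p_{k_0})\le4h+O(hd)+O(de^{-2T})=o(1).$$
Let $\mathcal U$ be the union of the balls of radius $2\sigma_{t'}\sqrt d$ centred at the points $e^{-t'}z_i$. Then $q_{t'}(\mathcal U)\to1$, so $\widehat p_{k_0}(\mathcal U)\to1$ by Pinsker's inequality.

**Step 3: the population error is large.** By (7), the Lebesgue density of $p_{t'}$ is at most $1$. Hence
$$p_{t'}(\mathcal U)\le N\big(2\sigma_{t'}\sqrt{2\pi e}\big)^d\le Ne^{-2d}\to0 .$$
It follows that $\mathrm{KL}(p_{t'}\|\widehat p_{k_0})\to\infty$, uniformly in $S$ and in the choice of minimizers. Lemma 1, applied to $p_{t'}$, bounds this divergence by $2\mathcal E(\mathbf s)+o(1)$. Thus $\mathcal E(\mathbf s)\ge1$ for large $d$. ∎

## E Distribution estimation

*Proof of Proposition 4(a).* Let $\Phi$ be as in the proof of Proposition 2, and let $Z\sim p_{t_*}$. Unrolling (2) gives
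$$\Phi(Z,\xi)=e^{-t_*}Z+\sigma_{t_*}\xi'+\Xi,$$
where $\xi'\sim\gamma_d$ and
$$\|\Xi\|\le3h\sum_{k\le k_*}A\sqrt{d/t_k}\le6A\sqrt{t_*d}.$$
By (7), with probability $1-e^{-\Omega(d)}$,
$$\|\Phi(Z,\xi)-Z\|\le12A\sqrt{t_*d}\le\rho\sqrt d .$$
On this event, $\Phi(Z,\xi)\in\mathcal S$ implies that $Z$ is repaired. By Lemma 5 or Lemma 6, $\mathbb P(\Phi(Z,\xi)\in\mathcal S)\le e^{-\Omega(d)}$.

Replacing the starting law $p_{t_*}$ by $\widehat p_{k_*}$ gives
$$\widehat p_0(\mathcal S)\le\mathrm{TV}(\widehat p_{k_*},p_{t_*})+e^{-\Omega(d)}.$$
Since $p_0(\mathcal S)\ge1-e^{-\Omega(d)}$, the claim follows. ∎

*Proof of Proposition 4(b).* We write the sampler as a function of the point at which it would end if its drift were switched off. Let $V_0\sim\gamma_d$ and $V_k=e^{-h}V_{k-1}+\sigma_h\xi_k'$, with independent standard Gaussians $\xi_k'$. By reversibility, $V_J$ and the vectors
$$\xi_k=(V_{k-1}-e^{-h}V_k)/\sigma_h$$
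are independent standard Gaussians. Run (2) from $\widehat Z_J=V_J$ with this noise. The trajectory has the law of the sampler.

Its output $\widehat Z_0=\Phi(V_0,\xi')$ is computed by a network of size $O(J(e^{cd}+d))\le e^{\kappa d}$. Moreover,
$$\widehat Z_{k-1}-V_{k-1}=e^{-h}(\widehat Z_k-V_k)+2\sinh(h)\,u_k(\widehat Z_k),$$
so
$$\|\widehat Z_0-V_0\|\le3h\sum_k\|u_k(\widehat Z_k)\| .$$

If $h\sum_k\|u_k(\widehat Z_k)\|\le A\Lambda$, then Lemma 2 bounds the right side by $9A\sqrt{\epsilon d}\le\rho\sqrt d$. If also $\mathrm{dist}(\widehat Z_0,\mathcal S)<b\sqrt d$, then $V_0$ is repaired. By Lemma 5 with $t=\infty$, this has probability $e^{-\Omega(d)}$, which proves the first assertion.

Finally, suppose that $\sup_z\|u_k(z)\|\le A\sqrt{I(t_k)}$ for all $k$. Since $I$ is nonincreasing, the total drift is then always at most $A\Lambda$. So $\widehat p_0$ gives mass $e^{-\Omega(d)}$ to the open $b\sqrt d$-neighbourhood of $\mathcal S$, while $p_0(\mathcal S)\ge1-e^{-\Omega(d)}$. Both the total variation bound and the Wasserstein bound follow. ∎
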